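# The price of monotonicity in allocating multiple defensive resources

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the zero-sum game of Golany, Goldberg and Rothblum, in which a defender protects $n$ sites with several divisible resources. When the budgets grow over $T$ stages, staying in equilibrium may require moving resources that are already deployed. We determine the worst-case loss from forbidding or limiting such moves. The loss is the largest excess, over the stages, of the expected damage over the equilibrium value, expressed as a fraction of the damage reduction attainable with the final budgets. If nothing may be moved and the budgets are known in advance, the worst-case loss is exactly $(1-1/k)^k$ with $k=\min\{n,T\}$, for any number $m\ge2$ of resources. If the cumulative deployment of each resource may reach $\rho$ times its budget, and $n$ and $T$ are unrestricted, it is exactly $1/U(\rho)$. Here $U(\rho)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $\rho$. The second bound is achieved by a first-in-first-out rotation, whose only information about the future is the final damage reduction. Both lower bounds hold with two resources, only one of which grows.

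**Keywords** Multiple resource allocation · Zero-sum games · Allocation monotonicity · Relocation · Minimax regret

## 1 Introduction

Defensive resources are usually acquired gradually, and many of them are expensive to move once installed. Golany et al. (2012) examined this issue in a zero-sum game in which a defender divides $m$ substitutable resources among $n$ sites and an attacker chooses a target. With one resource, equilibrium allocations grow with the budget (see also Luss 1992 and Golany et al. 2009). With two resources this can fail. They proved that a resource whose budget alone increases need not be withdrawn from any site, but the other resources may have to be.

The current paper asks how much this failure can cost. A defender who declines to move resources, or moves them sparingly, will at times face a higher expected damage than the value of the current game. We call the largest such excess the *regret*, and compare it with the damage reduction $G$ that the final budgets attain in equilibrium. The defender may keep resources in reserve.

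We give two exact answers. First, if the budgets of all $T$ stages are known, there is a plan that never moves anything and has regret at most $(1-1/k)^kG$, where $k=\min\{n,T\}$. The constant is best possible for every $n$, every $T$ and every $m\ge2$. Thus two sites cost at most $G/4$ and three sites at most $8G/27$, however many resources and stages there are. Second, suppose that each resource may be deployed $\rho$ times over, counting its first deployment. With $n$ and $T$ unrestricted, the best constant is $1/U(\rho)$, where $U$ is the renewal function of the uniform distribution. This equals $1/e$ when nothing is moved and $1/(e^2-e)$ when each unit may be moved once. The plan that achieves it uses only past budgets and the number $G$. If only an upper bound on $G$ is known, the guarantee holds with that bound in place of $G$.

Nested solutions that perform well for every budget are the subject of incremental optimization; see for example Hartline and Sharp (2007), Lin et al. (2010) and Disser et al. (2023). That literature seeks multiplicative guarantees, and we borrow its device of combining solutions that are optimal for different budgets. Krishnaswamy et al. (2022) maintain generalized flows with bounded reassignment, and Bhattacharya et al. (2023) treat general packing and covering constraints. Both allow capacities to be exceeded by a factor $1+\epsilon$, whereas budgets here are hard. Banerjee et al. (2026) prove minimax optimality of water-filling for resources that must be assigned on arrival. Huang and Teh (2026) consider indivisible goods and restrict the kind of reassignment rather than its amount.

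The constants $1/e$ and $(1-1/T)^T$ are familiar as minimax regrets in pricing (Bergemann and Schlag 2008) and in $T$-period one-way trading (Wang et al. 2016). Our upper bound in terms of $T$ is an adaptation of the trading argument, and the weights in the matching instance form a discrete equal-revenue distribution, as used in robust pricing. In those problems regret comes from ignorance of the future, while here it persists under full information. To our knowledge, the bound in terms of the number of sites and the exact trade-off between regret and relocation are new. They are the main results of the paper.

Section 2 sets up the multistage model and Section 3 constructs the instances used in both lower bounds. Section 4 treats plans that move nothing and Section 5 treats limited relocation. Auxiliary results are proved in the appendices.

## 2 The model

We write $\mathbb R_\oplus$ for the nonnegative reals, $z_+\equiv\max\{z,0\}$ and $[T]\equiv\{1,\dots,T\}$. For $y\in\mathbb R^n_\oplus$ let $\|y\|\equiv\sum_iy_i$. The $i$th unit vector is $\mathbf 1_i$, and inequalities between vectors are componentwise.

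The stage game is that of Golany et al. (2012). Sites are indexed by $N=[n]$ and resources by $M=[m]$. An attack on an unprotected site $i$ causes damage $b_i>0$, and each unit of resource $j$ placed there reduces this damage by $a_{ij}\ge0$, down to zero. Given budgets $C\in\mathbb R^m_\oplus$, the defender selects an allocation from

$$\mathcal X(C)\equiv\Big\{x\in\mathbb R_\oplus^{n\times m}\ \Big|\ \sum_{i\in N}x_{ij}\le C_j\text{ for all }j\in M\Big\},$$

and the attacker selects probabilities of attacking the sites. Against a best response, allocation $x$ suffers the expected damage

$$D(x)\equiv\max_{i\in N}\Big(b_i-\sum_{j\in M}a_{ij}x_{ij}\Big)_+.$$

The function $D$ is convex. The value of the game is $V(C)\equiv\min_{x\in\mathcal X(C)}D(x)$, and the defender's equilibrium allocations are the minimizers (Golany et al. 2012, Proposition 3).

An *instance* consists of $a$, $b$ and budgets $C^1\le\dots\le C^T$. Put $C^0\equiv0$ and $V_t\equiv V(C^t)$, so that $\max_ib_i=V_0\ge V_1\ge\dots\ge V_T$. The *attainable reduction* is

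$$G\equiv V_0-V_T.$$

We fix an equilibrium allocation $\hat x^t$ for each stage, with $\hat x^0=0$.

A *plan* is a sequence $\mathbf x=(x^1,\dots,x^T)$ with $x^t\in\mathcal X(C^t)$, and we put $x^0\equiv0$. Its *regret* is

$$\max_{t\in[T]}\big\{D(x^t)-V_t\big\}.$$

A plan is *monotone* if $x^1\le\dots\le x^T$. Its *turnover* $\rho(\mathbf x)$ is the least $\rho\ge0$ for which

$$\sum_{s=1}^t\sum_{i\in N}\big(x^s_{ij}-x^{s-1}_{ij}\big)_+\le\rho\,C^t_j\qquad\text{for all }j\in M,\ t\in[T].\tag{1}$$

The left-hand side counts all deployments of resource $j$ through stage $t$, including redeployments. Monotone plans have turnover at most 1. If no unit is deployed more than $\rho$ times, the turnover is at most $\rho$.

The next example shows that a monotone plan which starts in equilibrium can lose almost all of $G$.

**Example 1** Let $n\ge2$ and $m=T=2$. Let $b_i=a_{i1}=1$ for all $i$, $a_{i2}=1$ for $i<n$, and $a_{n2}=0$. The budgets are $C^1=(1,0)$ and $C^2=(1,n-1)$, so $V_2=0$ and $G=1$. The only equilibrium allocation of stage 1 places $1/n$ of resource 1 at each site. Every monotone plan that starts with it leaves damage $1-1/n$ at site $n$ in stage 2.

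## 3 Instances that force relocation

In the instances of this section, resource 1 has a fixed budget. Site $i$ depends on it through a stage $t_i$. After that stage resource 2 is plentiful enough to protect the site fully, and whatever remains there of resource 1 is wasted. The proof of the next lemma is given in Appendix A.

**Lemma 1** *Let $v_1\ge\dots\ge v_T\ge0$. For each $i\in N$ let $b_i>0$, $\omega_i>0$ and $t_i\in[T]$, and suppose that*

$$\sum_{i:\,t_i\ge t}\omega_i(b_i-v_t)_+\le1\qquad\text{for all }t\in[T].\tag{2}$$

*For every $\delta>0$ there is an instance with damages $b$, with $m=2$, $a>0$ and $C^1_1=\dots=C^T_1=1$, such that:*

(a) *$V_t\le v_t$ for all $t\in[T]$.*

(b) *Every plan satisfies $\rho(\mathbf x)\ge\sum_{i\in N}\omega_i\big(b_i-D(x^{t_i})\big)-\delta$.*

Our applications of the lemma have ties among the $b_i$. These are inessential, since changing each $b_i$ by at most $\eta$ changes $D$ and each $V_t$ by at most $\eta$. The lower bounds extend to $m>2$ by adding resources with zero budgets.

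## 4 The regret of monotone plans

Let $\gamma_k\equiv(1-1/k)^k$. Thus $\gamma_1=0$, $\gamma_2=1/4$, $\gamma_3=8/27$, and $\gamma_k$ increases to $1/e$.

To bound the regret in terms of $n$, we let an adversary draw a site and a stage at random. The next lemma converts all but a fraction $\gamma_n$ of this distribution into attacks on the individual stage games. Call $\varphi:\mathbb R^n_\oplus\to\mathbb R_\oplus$ a *gauge* if it is nondecreasing and subadditive, and $\varphi(\lambda y)=\lambda\varphi(y)$ for all $\lambda\ge0$. The proof is given in Appendix B.

**Lemma 2** *Let $n\ge2$, let $p=(p_{it})$ be a probability vector on $N\times[T]$, and define $P^s\in\mathbb R^n_\oplus$ by $P^s_i\equiv\sum_{t\ge s}p_{it}$. There exist $z^1,\dots,z^T\in\mathbb R^n_\oplus$ such that:*

(a) *$\|z^t\|\le\sum_{i\in N}p_{it}$ for all $t$, and $\sum_{t=1}^T\|z^t\|=1-\gamma_n$.*

(b) *$\sum_{t\ge s}\varphi(z^t)\le\varphi(P^s)$ for every $s\in[T]$ and every gauge $\varphi$.*

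**Theorem 1** *Let $n,T\ge1$ and $k=\min\{n,T\}$.*

(a) *Every instance with $n$ sites and $T$ stages has a monotone plan with regret at most $\gamma_kG$.*

(b) *For every $\delta>0$ there is an instance with $n$ sites, $T$ stages, $m=2$, $a>0$, $G=1$ and a constant budget of resource 1, in which every monotone plan has regret at least $\gamma_k-\delta$.*

*Proof* (a): If $G=0$, use the zero plan. If $T=1$, use $\hat x^1$. If $n=1$, place everything at the single site. In the remaining cases we prove the bounds $\gamma_nG$ and $\gamma_TG$ separately. Let $u_t\equiv V_0-V_t\in[0,G]$.

*The bound $\gamma_nG$.* For a monotone plan $\mathbf x$ and a probability vector $p$ on $N\times[T]$, let

$$F(\mathbf x,p)\equiv\sum_{i,t}p_{it}\Big(b_i-\sum_{j\in M}a_{ij}x^t_{ij}-V_t\Big).$$

It suffices to find, for each $p$, a monotone plan with $F(\mathbf x,p)\le\gamma_nG$. Indeed, the monotone plans form a polytope and $F$ is affine in each argument. The minimax theorem then gives a single monotone plan with $b_i-\sum_ja_{ij}x^t_{ij}\le V_t+\gamma_nG$ for all $i$ and $t$. As the right-hand side is nonnegative, it also bounds $D(x^t)$.

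Fix $p$ and let $c_i\equiv V_0-b_i\ge0$. Define the gauges

$$\varphi_1(y)\equiv\sum_{i\in N}c_iy_i+\sum_{j\in M}C^1_j\max_{i\in N}a_{ij}y_i,\qquad\varphi_s(y)\equiv\sum_{j\in M}\big(C^s_j-C^{s-1}_j\big)\max_{i\in N}a_{ij}y_i\quad(s\ge2).$$

Consider the monotone plan that, at each stage $s$, places the $C^s_j-C^{s-1}_j$ new units of resource $j$ at a site maximizing $a_{ij}P^s_i$. Since $b_i-V_t=u_t-c_i$, this plan satisfies

$$F(\mathbf x,p)=\sum_{i,t}p_{it}u_t-\sum_{s=1}^T\varphi_s(P^s).\tag{3}$$

Next, $D(\hat x^t)=V_t$ implies $u_t\le c_i+\sum_ja_{ij}\hat x^t_{ij}$ for every $i$. Hence, for every $y\in\mathbb R^n_\oplus$ and $t\in[T]$,

$$u_t\|y\|\le\sum_{i\in N}c_iy_i+\sum_{j\in M}C^t_j\max_{i\in N}a_{ij}y_i=\sum_{s\le t}\varphi_s(y).\tag{4}$$

Take $z^1,\dots,z^T$ from Lemma 2. Using in turn Lemma 2(a) with $u_t\le G$, then (4), and then Lemma 2(b), we obtain

$$\sum_{i,t}p_{it}u_t\le\gamma_nG+\sum_{t=1}^Tu_t\|z^t\|\le\gamma_nG+\sum_{s=1}^T\sum_{t\ge s}\varphi_s(z^t)\le\gamma_nG+\sum_{s=1}^T\varphi_s(P^s).$$

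By (3), $F(\mathbf x,p)\le\gamma_nG$.

*The bound $\gamma_TG$.* Let $\epsilon\equiv\gamma_TG$ and $\bar u_t\equiv\max\{u_t,\epsilon\}$, so that $\bar u_0=\epsilon$ and $\bar u_T=G$. Put $\mu_t\equiv1-\bar u_{t-1}/\bar u_t\ge0$. The $T$ ratios $\bar u_{t-1}/\bar u_t$ have product $\gamma_T$. By the arithmetic-geometric mean inequality their sum is at least $T-1$, and so $\sum_t\mu_t\le1$. Therefore $x^t\equiv\sum_{s=1}^t\mu_s\hat x^s$ defines a monotone plan. If $\mu_s>0$ then $\bar u_s=u_s$, so $\mu_su_s=\bar u_s-\bar u_{s-1}$ for every $s$. Convexity of $D$ and $D(0)=V_0$ now give

$$D(x^t)\le V_0-\sum_{s=1}^t\mu_su_s=V_0-\bar u_t+\epsilon\le V_t+\epsilon.$$

(b): The case $k=1$ is trivial, so let $k\ge2$ and $\alpha\equiv1-1/k$. Assume first that $n=T=k$. Apply Lemma 1 with

$$b_i=1,\qquad t_i=i,\qquad v_t=1-\alpha^{k-t},\qquad\omega_i=\alpha^{i-k}/k\ \ (i<k),\qquad\omega_k=1.$$

As $\omega_i=\alpha^{i-k}-\alpha^{i+1-k}$ for $i<k$, we have $\sum_{i\ge t}\omega_i=\alpha^{t-k}$. So (2) holds with equality. Also $V_T\le v_k=0$, and hence $G=1$. A monotone plan with regret $\epsilon$ has $D(x^t)\le v_t+\epsilon$, so Lemma 1(b) yields

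$$1\ge\sum_{i=1}^k\omega_i\big(\alpha^{k-i}-\epsilon\big)-\delta=1+\alpha-\epsilon\,\alpha^{1-k}-\delta.$$

Thus $\epsilon\ge\alpha^{k-1}(\alpha-\delta)\ge\gamma_k-\delta$. If $n>k$, replace site $k$ by $n-k+1$ copies that share the weight $\omega_k$ equally. If $T>k$, put $v_t=0$ for $t>k$. Neither change affects the computation. □

A monotone plan of least regret can be computed from one linear program (LP): minimize $\epsilon$ over monotone plans subject to $b_i-\sum_ja_{ij}x^t_{ij}\le V_t+\epsilon$ for all $i,t$, and $\epsilon\ge0$. This LP uses the budgets of all stages. The plans of the next section do not.

## 5 The trade-off between regret and turnover

Suppose that the defender sets damage *targets* $\tau_t\ge V_t$. We describe a plan that meets them by renewing its oldest deployments first, and renewing only as much as the current target requires. Acting only when a guarantee is threatened is the principle of the trading policies of El-Yaniv et al. (2001).

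The plan is governed by a clock $0=\sigma_0\le\sigma_1\le\dots\le\sigma_T$. Write $I_0\equiv(-\infty,0]$ and $I_r\equiv(\sigma_{r-1},\sigma_r]$ for $r\ge1$. Given $\sigma_0,\dots,\sigma_{t-1}$, let $f_t$ be the nonincreasing function that equals $V_r$ on $I_r$ for $r<t$ and equals $V_t$ on $(\sigma_{t-1},\infty)$. Set

$$\sigma_t\equiv\min\Big\{\sigma\ge\sigma_{t-1}\ \Big|\ \int_{\sigma-1}^{\sigma}f_t\le\tau_t\Big\}.\tag{5}$$

The set in (5) is closed and contains $\sigma_{t-1}+1$, so the minimum exists. The *rotation plan* is

$$x^t\equiv\sum_{r=0}^t\operatorname{length}\big(I_r\cap(\sigma_t-1,\sigma_t]\big)\,\hat x^r.\tag{6}$$

To interpret (6), spread the stock of every resource evenly around a circle of circumference 1. At stage $t$ a pointer advances from $\sigma_{t-1}$ to $\sigma_t$. The stock that it passes is deployed in the proportions of $\hat x^t$, and all other stock stays where it is, at a site or in reserve. No unit is deployed more than $\lceil\sigma_T\rceil$ times. If $\sigma_T\le1$, the plan is monotone.

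The final reading $\sigma_T$ depends only on the values $V=(V_0,\dots,V_T)$ and the targets, and we denote it by $\sigma^*(V,\tau)$. The next proposition shows that, for every strictly decreasing sequence of values and all targets, it is exactly the worst-case turnover needed to meet the targets. The proof is given in Appendix C.

**Proposition 1**

(a) *In every instance, the rotation plan satisfies $D(x^t)\le\tau_t$ for all $t$ and has turnover at most $\sigma^*(V,\tau)$.*

(b) *Let $v_0>\dots>v_T\ge0$, let $\tau_t\ge v_t$ for $t\in[T]$, and let $\delta>0$. There is an instance with $m=2$, $a>0$, a constant budget of resource 1, $V_0=v_0$ and $V_t\le v_t$ for all $t$, in which every plan that meets the targets has turnover at least $\sigma^*(v,\tau)-\delta$.*

(c) *If the budget of resource 1 need not be constant, the instance in* (b) *can be chosen with $V_t=v_t$ for all $t$.*

It remains to find the worst sequence of values. Let $S_k$ be the sum of $k$ independent uniform variables on $[0,1]$, with $S_0=0$, and let

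$$U(\sigma)\equiv\sum_{k\ge0}\Pr(S_k\le\sigma).$$

For $\sigma\ge0$ this is the expected number of summands needed to exceed $\sigma$. The function $U$ vanishes on $(-\infty,0)$ and is strictly increasing on $[0,\infty)$. Conditioning on the first summand gives

$$U(\sigma)=1+\int_{\sigma-1}^\sigma U\qquad(\sigma\ge0).\tag{7}$$

The solution of (7) is classical (see Feller 1971, Chap. XI):

$$U(\sigma)=\sum_{k=0}^{\lfloor\sigma\rfloor}\frac{(-1)^k(\sigma-k)^k}{k!}\,e^{\sigma-k},\qquad U(\sigma)=2\sigma+\tfrac23+o(1)\ \text{ as }\sigma\to\infty.$$

We use the following standard comparison principle, which is proved in Appendix D.

**Lemma 3** *Let $c,\bar\sigma\ge0$, and let $g$ be a bounded measurable function on $(-\infty,\bar\sigma]$ that vanishes on $(-\infty,0]$. If $g(\sigma)\ge c+\int_{\sigma-1}^\sigma g$ for all $\sigma\in(0,\bar\sigma]$, then $g\ge cU$ on $(0,\bar\sigma]$. The same holds with both inequalities reversed.*

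**Theorem 2** *Let $\rho>0$.*

(a) *In any instance, let $\bar G\ge G$ (for example, $\bar G=\max_ib_i$). The rotation plan with targets $\tau_t=V_t+\bar G/U(\rho)$ has $\sigma_T\le\rho$. Hence its turnover is at most $\rho$ and its regret is at most $\bar G/U(\rho)$. Its allocation at stage $t$ can be computed from $a$, $b$, $\rho$, $\bar G$ and $C^1,\dots,C^t$.*

(b) *For every $\epsilon\in[0,1/U(\rho))$ there is an instance with $m=2$, $a>0$, $G=\max_ib_i=1$ and a constant budget of resource 1, in which every plan with turnover at most $\rho$ has regret greater than $\epsilon$. Its numbers of sites and stages depend on $\rho$ and $\epsilon$.*

*Proof* (a): If $\bar G=0$, all the values coincide and $\sigma_T=0$. Otherwise let $\epsilon\equiv\bar G/U(\rho)>0$. Define $g$ on $(-\infty,\sigma_T]$ by $g=V_0-V_t$ on $I_t$. Then $g=V_0-f_t$ on $(-\infty,\sigma_t]$ for every $t\in[T]$.

Suppose that $t\ge1$ and $I_t\ne\emptyset$. By the minimality in (5), $\int_{\sigma-1}^\sigma f_t>V_t+\epsilon$ for $\sigma_{t-1}<\sigma<\sigma_t$. By continuity, the weak inequality holds at $\sigma=\sigma_t$. Thus

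$$g(\sigma)\ge\epsilon+\int_{\sigma-1}^\sigma g\qquad\text{for all }\sigma\in(0,\sigma_T].$$

If $\sigma_T>0$, Lemma 3 gives $\epsilon U(\sigma_T)\le g(\sigma_T)\le G\le\epsilon U(\rho)$. Hence $\sigma_T\le\rho$. The remaining claims follow from Proposition 1(a) and (5)–(6).

(b): Choose $T$ so large that $c\equiv\epsilon+1/T$ satisfies $cU(\rho)<1$. Run the recursion (5) with values $v_t=1-t/T$ and targets $\tau_t=v_t+\epsilon$, and let $g=t/T$ on $I_t$. Then

$$\int_{\sigma_t-1}^{\sigma_t}g\ge\frac tT-\epsilon\qquad\text{for }t=0,\dots,T.\tag{8}$$

As $g$ is nondecreasing, (8) implies that for $t\ge1$ and $\sigma\in I_t$,

$$g(\sigma)=\frac tT\le c+\int_{\sigma_{t-1}-1}^{\sigma_{t-1}}g\le c+\int_{\sigma-1}^\sigma g.$$

By Lemma 3, $g\le cU$. Using (8) with $t=T$ and then (7), we get

$$1-\epsilon\le\int_{\sigma_T-1}^{\sigma_T}g\le c\big(U(\sigma_T)-1\big).$$

So $cU(\sigma_T)>1>cU(\rho)$, and therefore $\sigma^*(v,\tau)=\sigma_T>\rho$.

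Take the instance of Proposition 1(b) with $0<\delta<\sigma_T-\rho$. It has $V_0=1$ and $V_T=0$. A plan with regret at most $\epsilon$ satisfies $D(x^t)\le V_t+\epsilon\le\tau_t$ for all $t$, so its turnover exceeds $\rho$. □

Table 1 compares the optimal guarantee with that of the simple rule which switches to the current equilibrium whenever the excess damage is above $G/(\rho+1)$. For integer $\rho$, that rule deploys at most $\rho$ times.

**Table 1** Guaranteed regret, as a fraction of $G$

| Deployments per unit, $\rho$ | 1 | 2 | 3 | 4 | $\rho\to\infty$ |
|---|---|---|---|---|---|
| Switching, $1/(\rho+1)$ | 0.500 | 0.333 | 0.250 | 0.200 | $\sim1/\rho$ |
| Rotation (optimal), $1/U(\rho)$ | 0.368 | 0.214 | 0.150 | 0.115 | $\sim1/(2\rho)$ |

The instances of Theorem 2(b) have many sites. The next example shows that regret of order $1/\rho$ can be unavoidable with two sites and three resources.

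**Example 2** Let $\rho$ be a positive integer, $T=2\rho$ and $b=(1,1)$. Resource 1 has effectiveness 1 at both sites and the constant budget $1/T$. Resource 2 has effectiveness 1 at site 1 and none at site 2, and the reverse holds for resource 3. Their budgets are $C^t_2=2\lfloor t/2\rfloor/T$ and $C^t_3=(2\lceil t/2\rceil-1)/T$.

At stage $t$ these two resources can supply protection $t/T$ to one site and $(t-1)/T$ to the other, and the lagging site alternates. So $V_t=1-t/T$ and $G=1$. A plan with regret $\epsilon$ keeps at least $1/T-\epsilon$ of resource 1 at the lagging site, and hence at most $\epsilon$ at the other. It therefore deploys at least $1/T-2\epsilon$ of resource 1 in every stage. If its turnover is at most $\rho$, then $1-2T\epsilon\le\rho/T=1/2$, that is, $\epsilon\ge1/(8\rho)$.

## 6 Concluding remarks and future research

A defender who commits to the current equilibrium and cannot move resources may lose nearly all of the attainable reduction (Example 1). A defender who holds resources in reserve and commits them gradually need never lose more than $G/e$. When the numbers of sites and stages are unrestricted, knowing the whole sequence of budgets gives no better worst-case guarantee than knowing $G$ alone, at any level of turnover.

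The proofs of Proposition 1(a) and Theorem 2(a) use no property of $D$ beyond convexity and the existence of minimizers. They therefore apply to any continuous convex damage function, with $V_0=D(0)$. Theorem 2(b) shows that the linear game with two resources is already a worst case in this larger class.

Three questions remain open. The first is whether the bound $\gamma_nG$ can be achieved by a defender who knows $G$ but not the future budgets. The second is the exact trade-off for a fixed number of sites when $\rho>1$; Theorem 2(a) and Example 2 determine only its order. The third concerns budgets that grow in fixed proportions. The instances of Section 3 rely on a rapidly changing mix of resources, and smaller constants may hold without it.

## Appendix A: Proof of Lemma 1

*Proof* Let $B\equiv\sum_ib_i$ and choose $K\ge1$ with $B\sum_i\omega_i\le\delta K$. Set

$$a_{i1}=1/\omega_i,\qquad a_{i2}=BK^{-t_i},\qquad C^t=(1,K^{t-1})\quad(t\in[T]).$$

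(a): At stage $t$, give $\omega_i(b_i-v_t)_+$ units of resource 1 to each site with $t_i\ge t$. This is feasible by (2), and leaves damage at most $v_t$ at these sites. Give $b_iK^{t_i}/B$ units of resource 2 to each site with $t_i<t$. This uses at most $K^{t-1}$ units and protects these sites fully.

(b): At stage $t_i$, resource 2 reduces the damage at site $i$ by at most $a_{i2}K^{t_i-1}=B/K$. Hence

$$x^{t_i}_{i1}\ge\omega_i\big(b_i-D(x^{t_i})-B/K\big).$$

Also $x^{t_i}_{i1}\le\sum_{s=1}^T(x^s_{i1}-x^{s-1}_{i1})_+$. Summing over $i$ and applying (1) with $j=1$ and $t=T$ proves the claim. □

## Appendix B: Proof of Lemma 2

*Proof* List the pairs $(i,t)$ with $p_{it}>0$ in nondecreasing order of $t$, and call them *atoms*. Atom $\ell\in[L]$ has site $i_\ell$, stage $t_\ell$ and mass $\pi_\ell>0$. Since $0<\gamma_n<1$, we may split one atom into two consecutive atoms, if necessary, so that $\sum_{\ell>h}\pi_\ell=\gamma_n$ for some $h$ with $1\le h<L$. Let

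$$Q^\ell\equiv\sum_{q\ge\ell}\pi_q\mathbf 1_{i_q},\qquad R_\ell\equiv\|Q^\ell\|.$$

Then $R_1=1$ and $R_{h+1}=\gamma_n$.

We factor the remaining mass $R_\ell$ by sites, as in the product-limit formula for competing risks (Kaplan and Meier 1958). For $i\in N$ and $\ell\le h+1$, put

$$Z^\ell_i\equiv\prod_{q<\ell:\ i_q=i}\frac{R_{q+1}}{R_q}\in(0,1],\qquad\lambda^\ell_i\equiv\frac{Z^\ell_i}{R_\ell}.$$

Each $Z^\ell_i$ is nonincreasing in $\ell$, and $\prod_iZ^\ell_i=R_\ell$. Hence $\lambda^\ell_i=1/\prod_{i'\ne i}Z^\ell_{i'}$ is nondecreasing in $\ell$. As $R_\ell-R_{\ell+1}=\pi_\ell$, we have for $\ell\le h$

$$Z^\ell_i-Z^{\ell+1}_i=\begin{cases}\pi_\ell\lambda^\ell_i&\text{if }i=i_\ell,\\0&\text{otherwise.}\end{cases}\tag{9}$$

The numbers $Z^{h+1}_1,\dots,Z^{h+1}_n$ have product $\gamma_n$, so the arithmetic-geometric mean inequality gives

$$\sum_{i\in N}\big(1-Z^{h+1}_i\big)\le n-n\gamma_n^{1/n}=1.\tag{10}$$

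For $\ell\le h$ and $i=i_\ell$, define

$$y^\ell\equiv\lambda^\ell_iQ^\ell+\big(1-Z^\ell_i\big)\mathbf 1_i,$$

and let $z^t\equiv\sum_{\ell\le h:\ t_\ell=t}\pi_\ell y^\ell$. Each $y^\ell$ is nonnegative with $\|y^\ell\|=1$, which proves (a).

To prove (b), fix $r\le h$. Let $r\le\ell\le h$ and $i=i_\ell$. By (9) and the monotonicity of $\lambda^q_i$ in $q$,

$$Z^r_i-Z^\ell_i=\sum_{r\le q<\ell:\ i_q=i}\pi_q\lambda^q_i\le\lambda^\ell_i\big(Q^r_i-Q^\ell_i\big).$$

Using this in coordinate $i$, and $Q^\ell\le Q^r$ in the other coordinates, we get

$$y^\ell\le\lambda^\ell_iQ^r+\big(1-Z^r_i\big)\mathbf 1_i.$$

Therefore every gauge $\varphi$ satisfies

$$\varphi(y^\ell)\le\lambda^\ell_i\varphi(Q^r)+\big(1-Z^r_i\big)\varphi(\mathbf 1_i).\tag{11}$$

Now fix $i\in N$, multiply (11) by $\pi_\ell$, and sum over the atoms $\ell\in\{r,\dots,h\}$ with $i_\ell=i$. Their total mass is at most $Q^r_i$, and $Q^r_i\varphi(\mathbf 1_i)=\varphi(Q^r_i\mathbf 1_i)\le\varphi(Q^r)$. Together with (9), this gives

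$$\sum_{r\le\ell\le h:\ i_\ell=i}\pi_\ell\varphi(y^\ell)\le\big(Z^r_i-Z^{h+1}_i\big)\varphi(Q^r)+\big(1-Z^r_i\big)\varphi(Q^r)=\big(1-Z^{h+1}_i\big)\varphi(Q^r).$$

Summing over $i$ and using (10), we conclude that

$$\sum_{\ell=r}^h\pi_\ell\varphi(y^\ell)\le\varphi(Q^r).\tag{12}$$

Finally, fix $s\in[T]$. If $t_h<s$, then $z^t=0$ for all $t\ge s$ and (b) is trivial. Otherwise let $r\le h$ be the first atom with $t_r\ge s$. Then $Q^r=P^s$, and (b) follows from (12) and the subadditivity of $\varphi$. □

## Appendix C: Proof of Proposition 1

*Proof* (a): By (6), $x^t$ is a convex combination of $\hat x^0,\dots,\hat x^t$, all of which lie in $\mathcal X(C^t)$. So $x^t\in\mathcal X(C^t)$, and convexity gives $D(x^t)\le\int_{\sigma_t-1}^{\sigma_t}f_t\le\tau_t$.

From stage $s-1$ to stage $s$, the coefficients of $\hat x^0,\dots,\hat x^{s-1}$ do not increase, and $\hat x^s$ receives a coefficient of at most $\sigma_s-\sigma_{s-1}$. Thus

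$$\big(x^s_{ij}-x^{s-1}_{ij}\big)_+\le(\sigma_s-\sigma_{s-1})\,\hat x^s_{ij}.$$

The left-hand side of (1) is therefore at most $\sigma_tC^t_j\le\sigma_TC^t_j$.

(b): Let $\sigma_t$ and $f_t$ be generated by (5) from the values $v$ and the targets $\tau$. Consider the LP

$$\begin{aligned}\min\ &\sum_{s=1}^T\mu_s\\ \text{s.t. }&\sum_{s=r+1}^t(v_r-v_s)\mu_s\ge v_r-\tau_t,\qquad0\le r<t\le T,\\&\mu\ge0.\end{aligned}\tag{13}$$

The vector $(1,\dots,1)$ is feasible, because $\tau_t\ge v_t$. We claim that the optimal value is at least $\sigma_T$.

Let $\mu$ be feasible and put $\sigma'_t\equiv\sum_{s\le t}\mu_s$. Define $I'_r$ and $f'_t$ from $\sigma'$ as $I_r$ and $f_t$ were defined from $\sigma$. Fix $t\in[T]$, and let $r$ be the least index in $\{0,\dots,t\}$ with $\sigma'_r\ge\sigma'_t-1$. The interval $(\sigma'_t-1,\sigma'_t]$ consists of $I'_{r+1},\dots,I'_t$ and a subset of $I'_r$. Hence

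$$\int_{\sigma'_t-1}^{\sigma'_t}f'_t=v_r-\sum_{s=r+1}^t(v_r-v_s)\mu_s\le\tau_t,\tag{14}$$

where the inequality follows from feasibility if $r<t$, and from $v_t\le\tau_t$ if $r=t$.

We now show by induction that $\sigma_t\le\sigma'_t$, starting from $\sigma_0=\sigma'_0=0$. Suppose that $\sigma_s\le\sigma'_s$ for all $s<t$. Since $v$ is decreasing, $f_t\le f'_t$ pointwise. Also $\sigma'_t\ge\sigma'_{t-1}\ge\sigma_{t-1}$. By (14), $\sigma'_t$ belongs to the set in (5), so $\sigma_t\le\sigma'_t$. Taking $t=T$ proves the claim.

By LP duality applied to (13), there are $\omega_{rt}\ge0$, for $0\le r<t\le T$, such that

$$\sum_{(r,t):\ r<s\le t}\omega_{rt}(v_r-v_s)\le1\qquad\text{for all }s\in[T]\tag{15}$$

and $\sum_{r<t}\omega_{rt}(v_r-\tau_t)\ge\sigma_T$. All sufficiently small positive vectors satisfy (15). After taking a convex combination of $\omega$ with such a vector, we may assume that $\omega>0$, that (15) holds, and that

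$$\sum_{r<t}\omega_{rt}(v_r-\tau_t)\ge\sigma_T-\delta/2.$$

Create one site $i=(r,t)$ for each pair $0\le r<t\le T$, with $b_i=v_r>0$, $\omega_i=\omega_{rt}$ and $t_i=t$. Then (15) is exactly (2). Apply Lemma 1 with $\delta/2$ in place of $\delta$. The resulting instance has $V_0=\max_ib_i=v_0$ and $V_t\le v_t$. Every plan that meets the targets satisfies

$$\rho(\mathbf x)\ge\sum_{r<t}\omega_{rt}(v_r-\tau_t)-\delta/2\ge\sigma_T-\delta.$$

(c): The budgets of the instance in (b) lie on the polygonal path from $(0,0)$ through $(1,0)$ to $C^T$. Along this path $V(\cdot)$ is continuous and nonincreasing, and it starts at $v_0$. Let $\tilde C^t$ be the first point of the path at which the value equals $v_t$. Since $V(C^t)\le v_t$, this point exists and $\tilde C^t\le C^t$. Also $\tilde C^1\le\dots\le\tilde C^T$. A plan for the budgets $\tilde C^t$ is a plan for the budgets $C^t$, and by (1) its turnover with respect to the former is at least its turnover with respect to the latter. So the lower bound persists. □

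## Appendix D: Proof of Lemma 3

*Proof* Let $\psi\equiv(cU-g)_+$ on $(0,\bar\sigma]$, and let $H$ be an upper bound on $\psi$. Both $U$ and $g$ vanish on $(-\infty,0)$. So (7) and the hypothesis give $\psi(\sigma)\le\int_0^\sigma\psi$. By induction, $\psi(\sigma)\le H\sigma^k/k!$ for every $k$, and hence $\psi=0$. For the reversed inequalities, apply the same argument to $(g-cU)_+$. □
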